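# A SHARP QUANTUM THRESHOLD FOR THE DETECTION OF ALL LOCAL OPTIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garnier and Kallel computed the probability $p_{N,M}$ that $M$ steepest ascents from independent uniform points detect all $N$ local optima of a landscape with basin sizes $(\alpha_j)$. We determine how far their sample sizes can be lowered in the worst case. For any prescribed sizes we construct a random hypercube landscape that has these sizes up to an arbitrarily small error, and on which no classical black-box algorithm exceeds $p_{N,M}$ by more than that error. If ascents can be run in quantum superposition, the worst-case number of ascents is of order $\sigma=(\sum_j1/\alpha_j)^{1/2}$, with no logarithmic loss. The algorithm only needs an upper bound on $\sigma$.

For sizes uniformly distributed on the simplex, up to factors $1+o(1)$, we prove a sharp threshold at $\frac\pi2N\sqrt{\ln N}$. Above it, an explicit quantum algorithm succeeds with probability tending to one. Below it, on a suitable family of landscapes, every algorithm succeeds with probability tending to zero. Random restarts need order $N^2$ ascents, and repeated Grover search needs order $N\ln N$. An ascent and its reversal are counted as one, and all other operations are free.

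**Key words.** Local search, attraction basins, coupon collector, quantum query complexity, lower bounds

**AMS subject classifications.** 68Q12, 68Q17, 90C10, 60F99

## 1. Introduction.

Restarting a hill climber is the simplest way to explore a function with many local optima. It requires nothing but function values, and its efficiency is governed by the sizes of the attraction basins.

Garnier and Kallel [12] made this dependence precise. With $N$ basins of equal size (the D-configuration), about $N\ln N$ uniform starting points detect every optimum. With sizes drawn uniformly from the simplex (the R-configuration), the number is of order $N^2$. These results describe one strategy. An algorithm could instead choose its starting points adaptively, exploit the fitness values met along each ascent, or run ascents in superposition. The present paper determines what can be gained in these ways.

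Lower bounds for local search, such as those of Aldous [2] and Aaronson [1], concern the cost of reaching one optimum. Bulger [9] combines local search with Grover's algorithm to look for the global optimum. The standard quantum method for collecting many distinct values is to search repeatedly for a value not seen yet [8, 11]. It takes $O(N)$ ascents in the D-configuration and order $N\ln N$ in the R-configuration. The algorithms of van Apeldoorn [4] and of Cornelissen, Hamoudi and Jerbi [10] estimate many probabilities at once, but their bounds carry logarithmic factors, and such factors are precisely what is at stake here. The quantum coupon collector problem of Arunachalam et al. [5] concerns equal probabilities, with access through copies of a state or reflections about it. For the search of one marked item, the exact optimal cost is due to Zalka [18].

The framework is that of the direct problem of [12]. A local search defines a map $\Theta$ from the search space $E$ onto the set of local maxima, and the task is to list this set with few runs of the search. We study two questions.

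- Basins of given sizes (Section 4): How many runs does the best algorithm need on the hardest landscapes with these sizes?
- Basins of random sizes (Section 5): In the R-configuration, what replaces the limit law of [12] when quantum algorithms are allowed?

Section 2 fixes the model and Section 3 summarizes the results. Section 4 constructs the hard landscapes and answers the first question, asymptotically exactly for classical algorithms and up to a constant factor for quantum ones. Section 5 answers the second question, including the constant. Section 6 discusses the scope of the results.

## 2. Notations and Definitions.

A landscape is a function $f$ on a finite graph $E$. The steepest ascent moves to the best neighbor as long as this increases $f$, and $\Theta(v)$ is its end point when it starts from $v$. The local maxima are $m_1,\dots,m_N$. Their basins are $E_j=\Theta^{-1}(m_j)$, with sizes $\alpha_j=|E_j|/|E|$. We put
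$$\sigma=\Big(\sum_{j=1}^N\frac1{\alpha_j}\Big)^{1/2},$$
so that $N\le\sigma$ and $1/\alpha_j\le\sigma^2$. We write $p_{N,M}(\alpha)$ for the probability that $M$ independent samples from $\alpha$ contain every index. The *record* $\Lambda(v)$ consists of the ascent from $v$ and the values of $f$ at all its points and at all their neighbors.

DEFINITION 2.1. *A classical trial returns $\Lambda(v)$ for a point $v$ chosen by the algorithm. A quantum trial is a unitary operator*
$$|v\rangle|w\rangle\mapsto|v\rangle\,V(v,\Lambda(v))|w\rangle,$$
*where the algorithm chooses, for each trial, the family of unitaries $V(\cdot,\cdot)$ on its workspace. Operations that do not depend on $f$ are free. An algorithm succeeds if it outputs the set of all local maxima.*

DEFINITION 2.2. *A sequence $(f_N)$ of random landscapes is in the R-configuration if $f_N$ can be coupled with independent exponential variables $Z_1,\dots,Z_N$ of mean $1$ as follows. For some $\eta_N\to0$, with probability tending to one, $f_N$ has $N$ local maxima and each $\alpha_j$ is within a factor $1\pm\eta_N$ of $Z_j/\sum_iZ_i$.*

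REMARKS.

1. A quantum trial is carried out by running the ascent reversibly, applying $V$, and undoing the ascent. A classical trial is a special case. So is a standard quantum query, which adds $f(v)$ or $\Theta(v)$ to a register.

2. Our algorithms use only $\Theta(v)$ and work on any graph. Our lower bounds allow the whole record and hold on the hypercube with 1-bit flips. In the lower bounds we may assume that the output has at most $N$ elements and that measurements are deferred to the end.

## 3. Summary of the results.

*Given sizes.* For every vector $\alpha$ with $N\ge2$ and every accuracy $\eta\le1/2$, we construct a random landscape on $O(\ln(\sigma/\eta))$ bits. With probability at least $1-\eta$, its basin sizes are within a factor $1\pm\eta$ of $\alpha$ and all its ascents have linear length. On this landscape:

1. $M$ classical trials succeed with probability at most $p_{N,M}(\alpha)+\eta$ (Proposition 4.2).
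2. $M$ quantum trials succeed with probability at most $6M/\sigma+\eta$ (Proposition 4.5).

Conversely, given a number $B\ge\sigma$, $O(B)$ quantum trials succeed with probability at least $2/3$ on any landscape (Proposition 4.4).

Under the hypothesis $H^\gamma$ of [12], the sizes are proportional to independent Gamma variables $Z_j$ of shape $\gamma$. Then $\sigma^2=(\sum Z_j)(\sum1/Z_j)$, and $1/Z_j$ has tail index $\gamma$. This gives the following worst-case orders of magnitude, in probability. The classical covering times are those of [12, 14].

| Sizes | Classical trials | Quantum trials |
|---|---|---|
| D-configuration | $N\ln N$ | $N$ |
| $H^\gamma$, $\gamma>1$ | $N^{1+1/\gamma}$ | $N$ |
| R-configuration ($\gamma=1$) | $N^2$ | $N\sqrt{\ln N}$ |
| $H^\gamma$, $\gamma<1$ | $N^{1+1/\gamma}$ | $N^{(1+1/\gamma)/2}$ |

*Random sizes.* The R-configuration is the critical case, because all scales of basin size between $N^{-2}$ and $N^{-1}$ contribute equally to $\sigma^2$. Our main result is Proposition 5.1. With $\lfloor aN\sqrt{\ln N}\rfloor$ quantum trials, the best success probability that can be guaranteed in the R-configuration tends to $0$ if $a<\pi/2$, and to $1$ if $a>\pi/2$.

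Repeated Grover search does not reach this order. Each discovery costs it about the inverse square root of the undetected volume. When $i$ basins remain, this volume has mean $\prod_{k=i+1}^N\frac{k-1}{k+1}=\frac{i(i+1)}{N(N+1)}$. By Jensen's inequality, the inverse square roots have expected sum at least $N(\ln N-1)$.

## 4. Basins of given sizes.

### 4.1. A family of landscapes.

Fix a probability vector $\alpha$ with $N\ge2$ positive entries, and $0<\eta\le1/2$. Call $d$ *admissible* if $d+1$ is a power of two and $d\ge C_0\ln(\sigma/\eta)$, where $C_0$ is a sufficiently large absolute constant.

Let $\mathcal C\subset\{0,1\}^d$ be the Hamming code. It has $n=2^d/(d+1)$ words, and every $x$ is within distance $1$ of exactly one codeword $\hat x$. Choose independently

- uniform *names* $c_1,\dots,c_N\in\{0,1\}^d$, forming a set $S$;
- a *table* $g:\mathcal C\to\{1,\dots,N\}$ with independent entries of law $\alpha$.

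The search space consists of the points $v=(x,y,s)\in\{0,1\}^d\times\{0,1\}^d\times\{0,1\}^3$. Writing $|\cdot|$ for the Hamming weight, set
$$f_0(x,y,s)=\begin{cases}-|y\oplus c_{g(x)}|&\text{if }s=000,\ x\in\mathcal C,\\ 1&\text{if }s=001,\ x\in\mathcal C,\ y=c_{g(x)},\\ 2&\text{if }s=011,\ y\in S,\\ d+3-|x|&\text{if }s=111,\ y\in S,\\ -(d+1)-|s|&\text{otherwise.}\end{cases}$$
The landscape $\mathcal L_d(\alpha)$ is $f(v)=f_0(v)+\sum_{i\ge1}2^{-i}v_i$. The added term only breaks ties. We call the names *separated* if they are pairwise at distance at least $2$.

LEMMA 4.1. *Suppose that the names are separated.*

1. *The local maxima are the points $m_j=(0,c_j,111)$, and every ascent has at most $2d+7$ steps.*
2. *The record $\Lambda(x,y,s)$ is determined by $(x,y,s)$, by $c_{g(\hat x)}$, and by the set of names within distance $1$ of $y$. If this set is empty, the ascent ends at $m_{g(\hat x)}$.*

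*Moreover, if $d$ is admissible, then with probability at least $1-\eta$ the names are separated and the basin of each $m_j$ has size within a factor $1\pm\eta$ of $\alpha_j$.*

*Proof.* Call a point high if $f_0\ge1$. From a point with $s=000$, the ascent replaces $x$ by $\hat x$ and then changes $y$ into $c_{g(\hat x)}$. It then passes through $s=001,011,111$ and erases $x$. From a high point it follows the end of such a route.

From any other point, the ascent moves to a high neighbor if there is one, and otherwise clears a bit of $s$. A high neighbor can exist only if some name is within distance $1$ of $y$. This proves the first point and the statement on the end point.

The table affects only the layers $000$ and $001$, and only at codewords. While the ascent is in or next to these layers, its first component is $x$ or $\hat x$, so the only codeword examined is $\hat x$. The set $S$ affects only the layers $011$ and $111$. These are examined with second component within distance $1$ of $y$, or within distance $1$ of a name already reached. In the latter case separation determines the values. This proves the second point.

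Separation fails with probability at most $N^2/n$. The points whose $y$ is within distance $1$ of a name form a fraction at most $N/n$ of the space. By Chebyshev's inequality, the frequencies of all indices in the table are within $n^{-1/3}$ of $\alpha$, except with probability $n^{-1/3}$. The relative errors are then at most $\sigma^2(N/n+n^{-1/3})\le\eta$. □

The lemma reduces trials to two simpler operations. A *table query* applies to the workspace a unitary depending on a codeword $x$ and on $c_{g(x)}$. A *name query* adds the bit $1_{y\in S}$ to a register. When the names are separated, a quantum trial is simulated by $d+1$ name queries, one table query, and $d+1$ name queries that erase the first answers. A classical trial needs no erasure.

The simulating algorithm is defined for all names and tables, and its probability of listing all names is at least the original success probability minus $N^2/n$. All lower bounds below are proved for it.

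### 4.2. Classical algorithms.

PROPOSITION 4.2. *If $d$ is admissible, every randomized algorithm that makes $M$ classical trials succeeds on $\mathcal L_d(\alpha)$ with probability at most $p_{N,M}(\alpha)+\eta$, even if it knows $\alpha$.*

*Proof.* Since $1-p_{N,M}\le\sum_je^{-M\alpha_j}\le\sigma^2/M$, we may assume that $M\le\sigma^2/\eta$.

Modify the run so that name queries recognize only the names already returned by table queries. In the modified run, the names whose indices have not been met remain independent and uniform. The two runs therefore differ with probability at most $M(d+1)N2^{-d}=MN/n$.

In the modified run, a table query at a new codeword gives a fresh sample from $\alpha$, and a repeated query gives no new index. So all indices are met with probability at most $p_{N,M}(\alpha)$. If one is not met, the output contains its name with probability at most $N2^{-d}$. The total error is at most $(N^2+MN+N)/n\le\eta$. □

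Garnier and Kallel prove that $p_{N,M}\to e^{-1/a}$ in two cases [12, Corollaries 4.2 and 4.3]: for equal sizes with $M=\lfloor N\ln(aN)\rfloor$, and on average over the simplex with $M=\lfloor aN^2\rfloor$. In both cases $\sigma\le N^2$ with probability tending to one. Taking $\eta=1/N$ shows that their limit laws cannot be improved.

COROLLARY 4.3. *In each of these two cases there are random landscapes on $O(\ln N)$ bits, with the required sizes up to factors $1\pm1/N$ with probability tending to one, on which every classical algorithm making $M$ trials succeeds with probability at most $e^{-1/a}+o(1)$.*

### 4.3. Quantum algorithms.

We use the following result of Lee, Mittal, Reichardt, Špalek and Szegedy [16, Theorems 1.1 and 3.4]. Let $\mathcal F$ be a function defined on a family of maps $\Theta$ from $E$ to a finite set. Suppose that vectors $u_{\Theta,v}$, $u'_{\Theta,v}$ satisfy, for all $\Theta,\Theta'$ in the family,
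$$\sum_{v:\,\Theta(v)\ne\Theta'(v)}\langle u_{\Theta,v},u'_{\Theta',v}\rangle=1_{\mathcal F(\Theta)\ne\mathcal F(\Theta')},\qquad\sum_v\|u_{\Theta,v}\|^2\le W,\qquad\sum_v\|u'_{\Theta,v}\|^2\le W.\tag{1}$$
Then $\mathcal F$ can be computed with error at most $1/3$ using $O(W)$ standard queries.

We write $|\theta\rangle=\cos\theta|0\rangle+\sin\theta|1\rangle$ and $|\theta^\perp\rangle=-\sin\theta|0\rangle+\cos\theta|1\rangle$.

PROPOSITION 4.4. *Given $B$, a quantum algorithm using $O(B)$ standard queries outputs, with probability at least $2/3$, the image of any map $\Theta$ whose nonempty fibers have relative sizes satisfying $\sigma\le B$.*

*Proof.* We solve (1) by integrating product vectors over a parameter, a device used by Belovs for group testing [6].

Take one qubit for each possible value of $\Theta$. For a set $A$ of values, let $\psi_A(\theta)$ be the product vector with factor $|\theta\rangle$ on $A$ and $|0\rangle$ elsewhere. For $m\in A$, obtain $\psi_{A,m}(\theta)$ by changing the factor at $m$ to $|\theta^\perp\rangle$. Then $\frac{d}{d\theta}\psi_A=\sum_{m\in A}\psi_{A,m}$.

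Let $A,A'$ be the images of $\Theta,\Theta'$. The product $\langle\psi_A,\psi_{A'}\rangle$ equals $1$ at $\theta=0$ and $1_{A=A'}$ at $\theta=\pi/2$. In $L^2([0,\pi/2])$ put
$$\phi_{\Theta,v}=-\frac{\psi_{A,\Theta(v)}}{|\Theta^{-1}(\Theta(v))|}.$$
Integrating the derivative of $\langle\psi_A,\psi_{A'}\rangle$ gives
$$1_{A\ne A'}=\sum_{v\in E}\big(\langle\phi_{\Theta,v},\psi_{A'}\rangle+\langle\psi_A,\phi_{\Theta',v}\rangle\big).$$
If $\Theta(v)=\Theta'(v)$, this value lies in $A\cap A'$, and both terms vanish because $\langle\theta^\perp|\theta\rangle=0$.

Moreover $\sum_v\|\phi_{\Theta,v}\|^2=\frac\pi2\sigma^2/|E|$ and $\sum_v\|\psi_A\|^2=\frac\pi2|E|$. With $\lambda^2=|E|/B$, the vectors $u_{\Theta,v}=(\lambda\phi_{\Theta,v},\psi_A/\lambda)$ and $u'_{\Theta,v}=(\psi_A/\lambda,\lambda\phi_{\Theta,v})$ satisfy (1) with $W=\pi B$. □

PROPOSITION 4.5. *If $d$ is admissible, every algorithm that makes $M$ quantum trials succeeds on $\mathcal L_d(\alpha)$ with probability at most $6M/\sigma+\eta$, even if it knows $\alpha$.*

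*Proof.* We follow inner products, as in [3, 7]. We may assume that $M\le\sigma$. Let $p$ be the success probability of the simulating algorithm. Let $\mu_{j,t}$ be the expected squared amplitude that its $t$-th table query puts on $g^{-1}(j)$, so that $\sum_j\mu_{j,t}=1$.

Fix $j$ with $\alpha_j\le1/2$. Form a second input by deleting the name $c_j$ and redrawing each table entry equal to $j$ from $\alpha$ conditioned on the other indices. This input is independent of $c_j$ and of $g^{-1}(j)$.

The inner product of the two runs starts at $1$. By the Cauchy–Schwarz inequality, the $t$-th table query changes its expectation by at most $2\sqrt{\alpha_j\mu_{j,t}}$, and a name query changes it by at most $2\cdot2^{-d/2}$. At the end, split both states according to whether the output contains $c_j$. This bounds the expected inner product by $\sqrt{1-p}+\sqrt{N2^{-d}}$. Hence
$$\frac p2-\epsilon\le2\Big(\alpha_jM\sum_t\mu_{j,t}\Big)^{1/2},\qquad\epsilon=\big(4(d+1)M+\sqrt N\big)2^{-d/2}.$$
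If the left side is positive, square, divide by $\alpha_j$ and sum over $j$. The indices with $\alpha_j\le1/2$ carry at least half of $\sigma^2$, so $p\le4\sqrt2M/\sigma+2\epsilon$. Finally, $2\epsilon+N^2/n\le\eta$. □

## 5. Basins of random sizes.

### 5.1. Statement of the threshold.

Throughout this section $L=\ln N$ and $\sigma_N=N\sqrt L$.

PROPOSITION 5.1. *Let $M=\lfloor a\sigma_N\rfloor$, where $a>0$ is fixed.*

1. *If $a>\pi/2$, there is an algorithm, depending only on $a$, $N$ and $E$, that makes at most $M$ quantum trials and succeeds with probability tending to $1$ on every sequence of landscapes in the R-configuration.*
2. *There is a sequence of landscapes in the R-configuration, on $O(\ln N)$ bits, such that for $a<\pi/2$ the success probability of every algorithm making $M$ quantum trials tends to $0$. The algorithm may know $N$ and the law of the landscape.*

Put $\alpha_*=L^{3/2}/N^2$. In the R-configuration, with probability tending to one,
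$$\sigma=(1+o(1))\sigma_N,\qquad\#\{j:\alpha_j<\alpha_*\}\le L^{7/4},\qquad\sum_{\alpha_j<\alpha_*}\frac1{\alpha_j}\le N^2\sqrt L.\tag{2}$$
Indeed, $\sum Z_j\sim N$, and all $Z_j$ exceed $1/(N\sqrt L)$ with probability $1-O(L^{-1/2})$. The sum of $1/Z_j$ over the variables above this level has mean $(1+o(1))NL$ and variance at most $N^2\sqrt L$. The variables below $2L^{3/2}/N$ have expected number at most $2L^{3/2}$, and their expected contribution to that sum is $O(N\ln L)$. The inequalities of Chebyshev and Markov give (2).

### 5.2. An optimal algorithm.

The algorithm turns the qubits of almost all optima from $|0\rangle$ to $|1\rangle$ simultaneously. It is inspired by the Zeno effect of interaction-free measurement [15]. A variable number of starting points makes the basins evolve independently of each other.

We use one qubit for each point of $E$, initially $|0\rangle$. We also use a register whose basis is indexed by the finite multisets of points of $E$. The elements of the multiset are called *particles*, and initially there are none. This register is truncated in Step 4 below.

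Fix $0<\epsilon<1$ with $(1+\epsilon)^2\pi/2<a$, and set
$$K=L^2,\qquad r=\lceil L^{1/20}\rceil,\qquad T=\Big\lceil\frac{(1+\epsilon)\pi\sigma_N}{4rK}\Big\rceil.$$
Choose a smooth nondecreasing function $\chi$ with $\chi'\le1+\epsilon$ that vanishes on a neighborhood of $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put $\theta_t=\frac\pi2\chi(t/T)$ and $h_t=\theta_t-\theta_{t-1}$. Then $h_t\le h:=2rK/\sigma_N$, and $h$ is of order $1/T$. The first and second differences of $(h_t)$ are $O(T^{-2})$ and $O(T^{-3})$.

Let $\mathsf a_v^\dagger$ be the usual creation operator for a particle at $v$. The displacement
$$D=\exp\Big(\sqrt{K/|E|}\sum_v(\mathsf a_v^\dagger-\mathsf a_v)\Big)$$
does not depend on the landscape.

The algorithm keeps a list $\mathcal K$ of detected optima. The operation $G_\theta$ treats each particle $v$ as follows. If $\Theta(v)\in\mathcal K$, it multiplies the state by $-1$. Otherwise it applies $I-2|\theta\rangle\langle\theta|$ to the qubit of $\Theta(v)$.

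ROTATION ALGORITHM.

*Input:* $N$, $\epsilon$ and access to $\Theta$.

*Stage 1.* Run $\lceil NL^{1/4}\rceil$ ascents from uniform points and put their end points in $\mathcal K$.

*Stage 2.* For $t=1,\dots,T$:

- (a) For each particle $v$, rotate the qubit of $\Theta(v)$ by the angle $h_t$.
- (b) Apply $DG_{\theta_t}D$ exactly $r$ times.
- (c) Measure which optima have at least two particles in their basins. Add them to $\mathcal K$ and discard their particles.

Then measure all qubits, and add to $\mathcal K$ the points whose qubit shows $1$.

*Stage 3.* Merge all values in $\mathcal K$ into one symbol. Apply Proposition 4.4 to the merged map with $B=2NL^{1/4}$, taking the majority answer of $\lceil L^{1/8}\rceil$ runs.

*Output:* $\mathcal K$ together with the optima found in Stage 3.

*Proof of Proposition 5.1, first point.* We assume (2). After Stage 1, the undetected basins have expected total size at most $\sum_j\alpha_je^{-NL^{1/4}\alpha_j}\le L^{-1/4}$. With probability tending to one, their total size is at most $L^{-1/5}$ and each has size at most $L/N$. We condition on such an outcome.

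*Step 1. The basins evolve independently.* Put $A_j=|E_j|^{-1/2}\sum_{v\in E_j}\mathsf a_v$ and $D_j(b)=\exp(b(A_j^\dagger-A_j))$. Then
$$D=\prod_jD_j(b_j),\qquad b_j=\sqrt{K\alpha_j}.$$
The other operations of Stage 2 are also tensor products over the basins, and they depend on the particles of $E_j$ only through their number $n_j$. So basin $j$ is described by its qubit and by the states $|k\rangle$ with $k$ particles created by $A_j^\dagger$. We use the standard identities
$$D_j(b)|0\rangle=e^{-b^2/2}\sum_k\frac{b^k}{\sqrt{k!}}|k\rangle,\qquad D_j(b)|1\rangle=(A_j^\dagger-b)D_j(b)|0\rangle,\tag{3}$$
and $D_j(b)(-1)^{n_j}D_j(b)=(-1)^{n_j}$.

If $m_j\in\mathcal K$, or if its qubit is $|\theta_t\rangle$, operation (b) therefore fixes the empty state. If $m_j\notin\mathcal K$ and its qubit is $|\theta_t^\perp\rangle$, operation (b) acts as $D_j(\delta_j)$, where $\delta_j=2rb_j$. Over the basins missed in Stage 1,
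$$\max_j\delta_j^2=o(1/L),\qquad\sum_j\delta_j^2\le4r^2KL^{-1/5}=o(K).\tag{4}$$

Consider the unnormalized branch in which $m_j$ is still unlisted after round $t$. Its state has the form
$$u_1|0\rangle|\theta_t\rangle+u_2|0\rangle|\theta_t^\perp\rangle+u_3|1\rangle|\theta_t^\perp\rangle.$$
Write $\delta=\delta_j$ and $\kappa=e^{-\delta^2/2}$. By (3), round $t$ applies the linear contraction
$$(u_1,u_2,u_3)\mapsto\big(u_1\cos h_t+u_2\sin h_t,\ \kappa(\tilde u-\delta u_3),\ \kappa(\delta\tilde u+(1-\delta^2)u_3)\big),\tag{5}$$
where $\tilde u=u_2\cos h_t-u_1\sin h_t$.

*Step 2. The qubit follows the angle $\theta_t$.* Suppose that $\alpha_j\ge\alpha_*$. Then $\delta T\ge\sigma_N\sqrt{\alpha_*/K}=L^{1/4}$. Consider
$$\hat u(t)=\Big(1,\ \frac{h_{t+1}-h_{t+2}}{\delta^2},\ -\frac{h_{t+1}}\delta\Big).$$
For large $N$ we have $\hat u(0)=\hat u(T)=(1,0,0)$. Substitution in (5) shows that round $t+1$ sends $\hat u(t)$ to
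$$\big(1+h_{t+1}\hat u_2(t),\ \kappa\hat u_2(t),\ \kappa\hat u_3(t+1)\big)+O(T^{-2})=\hat u(t+1)+O\big(\delta^{-2}T^{-3}+\delta/T\big).$$
Errors add under contractions, so $\|u(t)-\hat u(t)\|=O((\delta T)^{-2}+\delta)$ for all $t\le T$. In particular,
$$|u_3(t)|\le(1+o(1))\frac h{\delta_j}+O(\delta_j).\tag{6}$$
Since $\theta_T=\pi/2$, the optimum $m_j$ is missing from $\mathcal K$ after Stage 2 with probability $u_2(T)^2+u_3(T)^2=O(1/L)$. The qubits of points that are not optima are never changed.

*Step 3. The number of particles.* At any moment of Stage 2, the state of basin $j$ splits into orthogonal branches of two kinds. In the first kind, the particle state is $|0\rangle$ or $D_j(\pm b_j)|0\rangle$. The second kind occurs only for basins missed in Stage 1. It consists of one vector $D_j(b)(u|0\rangle+u_3|1\rangle)$, with $0\le b\le\delta_j$ and $|u|\le1$.

By (3), the $k$-th coefficient of this vector differs from that of $u|0\rangle+u_3|1\rangle$ by $O(\delta_j(k+1)/\sqrt{k!})$. Hence
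$$\mathbb E(1+\epsilon)^{n_j}\le e^{\epsilon b_j^2}+\epsilon\nu_j\le e^{\epsilon(b_j^2+\nu_j)},$$
where $\nu_j=(|u_3|+O(\delta_j))^2$ for the basins missed in Stage 1, and $\nu_j=0$ for the others.

Now $\sum b_j^2=K$, and $\sum h^2/\delta_j^2\le K\sigma^2/\sigma_N^2$. Only $o(K)$ basins are smaller than $\alpha_*$, and for these we use $|u_3|\le1$. So (2), (4) and (6) give $\sum_j(b_j^2+\nu_j)\le(2+o(1))K$. By independence and Markov's inequality, there is a constant $c_\epsilon>0$ such that
$$\mathbb P\Big(\sum_jn_j>2(1+\epsilon)K\Big)\le e^{-c_\epsilon K}.$$

*Step 4. The number of trials.* Abort whenever there are more than $K'=\lfloor2(1+\epsilon)K\rfloor$ particles. With measurements deferred, this changes the final state by at most $O(rT)e^{-c_\epsilon K/2}=o(1)$. The particles now fit in a sorted list of $K'$ slots.

Operation (a) and each $G_\theta$ take one trial per slot. Operation (c) takes two trials per slot: one computes the end points, records the repeated ones, marks their particles, and erases the end points. Stage 2 thus costs
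$$T(r+3)K'\le(1+o(1))(1+\epsilon)^2\frac\pi2\sigma_N.$$
Stages 1 and 3 cost $O(NL^{3/8})=o(\sigma_N)$.

By Step 2 and (2), the sum of $1/\alpha_j$ over the optima still missing after Stage 2 is at most $2N^2\sqrt L$ with probability tending to one. The merged class has size at least $1/2$. So the merged map satisfies $\sigma\le B$, and Stage 3 succeeds with probability tending to one. □

### 5.3. The lower bound.

We record what the algorithm knows about each small basin, in the manner of Zhandry [19] and of Hamoudi and Magniez [13]. We distinguish knowledge of a name from knowledge of the table entries that carry it. Progress is then described by a point in a quarter disk. Lemma 5.2 confines this point to the circular arc, whose length is $\pi/2$. Lemma 5.3 bounds its speed by about $1/\sigma_N$.

*The landscapes.* Let $Z_1,\dots,Z_N$ be independent exponential variables of mean $1$. Put
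$$z_j=Z_j/N,\qquad\zeta_0=L/N^2,\qquad\zeta_1=1/(NL),\qquad J=\{j:\zeta_0\le z_j\le\zeta_1\}.$$
Draw a background table with independent entries outside $J$, with probabilities proportional to $Z_j$. For each $j\in J$, draw independently a set $F_j\subset\mathcal C$ that contains each codeword independently with probability $z_j$. Let $g(x)$ be the smallest $j\in J$ with $x\in F_j$, or the background entry if there is no such $j$.

Given $Z$, the entries of $g$ are independent with a common law $\alpha'$. Since $\sum_{j\in J}z_j\le1/L$, the ratio of $\alpha'_j$ to $Z_j/\sum_iZ_i$ tends to $1$ in probability, uniformly in $j$. We take the landscape $\mathcal L_d(\alpha')$, with the smallest $d$ that is admissible for $\sigma=N^2$ and $\eta=1/N$. By Lemma 4.1 it is in the R-configuration.

We condition on $J$ and on $(Z_j)_{j\notin J}$, and we may assume that $|J|\sim N/L$. The variables $z_j$, $j\in J$, are then independent, with density $(1+o(1))/\zeta_1$ on $[\zeta_0,\zeta_1]$. Put $L'=\ln(\zeta_1/\zeta_0)\sim L$ and
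$$\sigma_J^2=\sum_{j\in J}\frac1{z_j},\qquad w_j=\frac1{z_j\sigma_J^2}.$$
The variable $\sigma_J^2$ has mean $(1+o(1))|J|L'/\zeta_1\sim\sigma_N^2$ and variance $O(N^4/L)$. We call $z=(z_j)_{j\in J}$ *typical* if it lies in a fixed event of probability $1-o(1)$ on which $\sigma_J\sim\sigma_N$. For typical $z$, $\max_jw_j=O(L^{-2})$.

*The progress operators.* For fixed $z$, regard the state of the simulating algorithm as a function of the background table, the names and the sets $F_j$. It is a unit vector in the corresponding $L^2$ space. Let $\psi_t$ be the state just before table query $t+1$, and let $\psi_M$ be the final state.

For $j\in J$, let $P_j$ be the operator that averages over $F_j$. Let $P_{0,j}$ average over both $F_j$ and $c_j$, and put $P_{1,j}=P_j-P_{0,j}$. These are commuting orthogonal projections. Define
$$X_0=\sum_{j\in J}w_jP_{0,j},\qquad X_1=\sum_{j\in J}w_jP_{1,j}.$$
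The joint spectrum of $X=(X_0,X_1)$ lies in the triangle $\mathbb T=\{x_0,x_1\ge0,\ x_0+x_1\le1\}$. The point mentioned above is $(\sqrt{x_0},\sqrt{x_1})$.

Let $Q_j$ project onto the event that the queried codeword lies in $F_j$. Let $\Pi_0,\Pi_1,\Pi_2$ project onto the events that it lies in none, exactly one, or at least two of these sets. Then
$$P_jQ_jP_j=z_jP_j,\qquad\sum_{j\in J}\|Q_j\psi_t\|^2\le1+\frac1L,\qquad\|\Pi_2\psi_t\|^2\le\frac1L.\tag{7}$$
The two inequalities hold because $\psi_t$ depends on the sets only through $g$. Given $g$, a codeword with entry $j\in J$ still belongs to each $F_i$, $i>j$, with probability $z_i$.

All error terms below are uniform in $t$ and in the algorithm.

LEMMA 5.2. *For $M=\lfloor a\sigma_N\rfloor$ and $0\le t\le M$, we have $\mathbb E_z\langle\psi_t,(1-X_0-X_1)\psi_t\rangle=o(1)$.*

*Proof.* Fix $j\in J$ and all random variables except $z_j$ and $F_j$. The state is then a function $\psi_t(F)$ of $F=F_j$. Write $\psi_t(F)_x$ for its component at the queried codeword $x$.

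Table query $t+1$ has the form $O_t^\emptyset(1+R_t1_F)$. Here $O_t^\emptyset$ is the query when $F$ is empty, and $1_F$ projects onto $x\in F$. The operator $R_t$ is block diagonal in $x$, has norm at most $2$, and does not depend on $F$. No other operation depends on $F$.

Let $W_t$ be the evolution from time $0$ to time $t$ when $F$ is empty. For $F$ of density $z$, put
$$\Psi_t(z)=W_t^{-1}\mathbb E\psi_t(F),\qquad\mu_t(z)=\mathbb E\|1_F\psi_t(F)\|^2,\qquad e(z)=Mz\sum_{s<M}\mu_s(z).$$
The increment $\Delta_t=\Psi_{t+1}-\Psi_t$ equals $W_t^{-1}\mathbb E[R_t1_F\psi_t(F)]$. The Cauchy–Schwarz inequality at each $x$ gives
$$\|\Delta_t(z)\|^2\le4z\mu_t(z),\qquad\sum_t\|\Delta_t(z)\|^2\le4e(z)/M.\tag{8}$$

*Step 1. For $z<z'$ and $\rho=\sqrt{z/z'}$,*
$$\langle\Psi_t(z),\Psi_t(z')\rangle=1+\sum_{s<t}\langle\Psi_s(z),\Delta_s(z')\rangle+O\big(\rho(1+\sqrt{e(z')})\big).\tag{9}$$

Draw $F'$ with density $z'$, and obtain $F$ by keeping each of its points with probability $\rho^2$. The indicators of $x\in F$ and $x\in F'$ have correlation at most $\rho$. Expansion in the orthonormal product basis gives, for any vector-valued function $\phi$,
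$$\mathbb E\big\|\mathbb E[\phi(F)\mid F']-\mathbb E\phi(F)\big\|^2\le\rho^2\,\mathbb E\|\phi(F)\|^2.\tag{10}$$
So the left side of (9) equals $\mathbb E\langle\psi_t(F),\psi_t(F')\rangle+O(\rho)$.

The two inputs differ only on $F'\setminus F$. Therefore query $s+1$ increases this expectation by
$$\sum_x\mathbb E\big[1_{x\in F'}\langle\xi_x,(R_s\psi_s(F'))_x\rangle\big],\qquad\xi_x=(1-\rho^2)\,\mathbb E\big[\psi_s(F\setminus\{x\})_x\ \big|\ F'\setminus\{x\}\big].$$
Put $q_x=\mathbb E\|\psi_s(F)_x\|^2$, so that $\sum_xq_x=1$. The vector $\psi_s(F\setminus\{x\})_x$ has mean square at most $q_x/(1-z)$. Its mean is within $O(\sqrt{zq_x})$ of $\mathbb E\psi_s(F)_x$. Since $z\le\rho^2$, inequality (10) gives
$$\mathbb E\|\xi_x-\mathbb E\psi_s(F)_x\|^2=O(\rho^2q_x).$$
Also, $\xi_x$ is independent of the event $x\in F'$. Replacing $\xi_x$ by $\mathbb E\psi_s(F)_x$ thus changes the sum by $O(\rho\sqrt{z'\mu_s(z')})$, and turns it into $\langle\Psi_s(z),\Delta_s(z')\rangle$. Summing over $s$ proves (9).

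*Step 2. Averaging over the scales.* Write $z=\zeta_0e^{uL'}$ with $u\in[0,1]$, and put $\bar e=\int_0^1e\,du$. Fix an integer $k\ge1$. The function
$$Y(u)=\big(M^{-1/2}\Psi_0,\dots,M^{-1/2}\Psi_{t-1},\Psi_t\big)$$
has squared norm at most $2$. For a dyadic interval, let the superscripts $-$ and $+$ denote averages over its left and right halves. Martingale increments are orthogonal. Hence at one of the first $k$ dyadic levels, the mean of $\|Y^--Y^+\|^2$ over the intervals is at most $8/k$.

Take an interval of that level. Average (9) with $z$ in its left half and $z'$ in its right half. The mean of $\rho^2$ is at most $(2^k/L')^2$. Then replace $\Psi^-$ by $\Psi^+$, using (8) to bound the error. We obtain
$$\|\Psi_t^+\|^2=1+\sum_{s<t}\operatorname{Re}\langle\Psi_s^+,\Delta_s^+\rangle+O(\mathcal E),\qquad\mathcal E=\Big(\|Y^--Y^+\|+\frac{2^k}{L'}\Big)\big(1+\sqrt{e^+}\big).$$
On the other hand, expanding the square at each step gives exactly
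$$\|\Psi_t^+\|^2=1+2\sum_{s<t}\operatorname{Re}\langle\Psi_s^+,\Delta_s^+\rangle+\sum_{s<t}\|\Delta_s^+\|^2.$$
The same sum has coefficient $1$ in the first identity and $2$ in the second. Eliminating it yields $1-\|\Psi_t^+\|^2=O(\mathcal E+e^+/M)$. The same bound holds for $\Psi_t^-$, since $\|\Psi_t^--\Psi_t^+\|\le\mathcal E$. Averaging over the intervals and using Jensen's inequality, we get
$$\int_0^1\big(1-\|\Psi_t\|^2\big)du=O\Big(\Big(\frac1{\sqrt k}+\frac{2^k}{L'}+\frac1M\Big)(1+\bar e)\Big).\tag{11}$$

*Step 3. Summing over the basins.* For nonnegative functions $H_j$ of $z_j$ and of the variables that were fixed, the density of $z_j$ gives
$$\frac1{\sigma_N^2}\sum_{j\in J}\mathbb E\frac{H_j}{z_j}=\frac{1+o(1)}{|J|}\sum_{j\in J}\mathbb E\int_0^1H_j\,du.$$
First take $H_j=e$. By (7) the left side is at most $2M^2/\sigma_N^2$, so $\bar e$ is bounded on average.

Next take $H_j=1-\|\Psi_t\|^2$, whose expectation given $z$ is $\|(1-P_j)\psi_t\|^2$. Apply (11), and let $N$ and then $k$ tend to infinity. The left side tends to zero. This proves the lemma, because $\sigma_J\sim\sigma_N$ for typical $z$ and the other values of $z$ contribute $o(1)$. □

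For a real polynomial $\Phi(x_0,x_1)$ with partial derivatives $\Phi_0,\Phi_1$, put
$$|\nabla\Phi|=2\big(x_0\Phi_0^2+x_1\Phi_1^2\big)^{1/2}.$$
This is the length of its gradient in the coordinates $(\sqrt{x_0},\sqrt{x_1})$.

LEMMA 5.3. *Fix $\Phi$. For typical $z$, let $O$ be the table query applied to $\psi=\psi_t$. Then*
$$\langle O\psi,\Phi(X)O\psi\rangle-\langle\psi,\Phi(X)\psi\rangle\le\frac{\langle\psi,|\nabla\Phi|(X)\psi\rangle+o(1)}{\sigma_J}.$$

*Proof.* A superscript $(j)$ on an operator means that $F_j$ is replaced by the empty set. Put $R_j=(O^{(j)})^*O-1$. It has norm at most $2$ and is supported on the event $g(x)=j$, where $x$ is the queried codeword. These events are disjoint, and the $j$-th one implies $x\in F_j$. Define
$$B_i=\sum_{j\in J}w_jP_{i,j}R_j,\qquad i=0,1.$$

*Step 1. First order terms.* By (7), for any vectors $\phi_0,\phi_1$,
$$\|Q_j(P_{0,j}\phi_0+P_{1,j}\phi_1)\|^2=z_j\big(\|P_{0,j}\phi_0\|^2+\|P_{1,j}\phi_1\|^2\big).$$
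Since $w_j^2z_j=w_j/\sigma_J^2$ and $\sum_j\|R_j\phi\|^2\le4\|\phi\|^2$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_i\langle\phi_i,B_i\phi\rangle\Big|\le\frac2{\sigma_J}\Big(\sum_i\langle\phi_i,X_i\phi_i\rangle\Big)^{1/2}\|\phi\|.\tag{12}$$
In particular $\|B_i\|\le2/\sigma_J$. The operator $O^{(j)}$ commutes with $P_{i,j}$, so
$$O^*X_iO=X_i+B_i+B_i^*+\sum_jw_jR_j^*P_{i,j}R_j.\tag{13}$$
The terms of the last sum act on orthogonal subspaces, and each has norm at most $4w_jz_j=4/\sigma_J^2$.

*Step 2. Commutators.* We claim that for every fixed continuous function $H$ on $\mathbb T$,
$$\|[B_i,H(X)]\|=o(1/\sigma_J),\qquad\|[\Pi_l,H(X)]\|=o(1).\tag{14}$$
By polynomial approximation it is enough to treat $X_0$ and $X_1$. These are convex combinations, so it is enough to prove both bounds with $H(X)$ replaced by $P=P_{i',k}$, uniformly in $k$.

The $k$-th term of $B_i$ has norm at most $2w_k\sqrt{z_k}=2\sqrt{w_k}/\sigma_J=o(1/\sigma_J)$. Let $B'$ be the sum of the other terms. Both $B'$ and $B'^{(k)}$ have norm at most $2/\sigma_J$, by the proof of (12). The operator $B'^{(k)}$ commutes with $P$, and
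$$B'-B'^{(k)}=Q_k(B'-B'^{(k)})Q_k.$$
As $\|Q_kP\|\le\sqrt{z_k}$, we get $\|[B',P]\|=O(\sqrt{z_k}/\sigma_J)$. The same argument gives $\|[\Pi_l,P]\|=O(\sqrt{z_k})$. This proves (14).

*Step 3. Only transitions between $\Pi_1$ and $\Pi_0$ matter.* We have $B_i\Pi_0=0$, and $\|B_i\Pi_2\psi\|=o(1/\sigma_J)$ by (7). The projection $P_{i,j}$ does not affect membership in the sets other than $F_j$. Hence
$$(1-\Pi_0)B_i\Pi_1=\sum_jw_j\,\Pi_1Q_jP_{i,j}Q_jR_j\Pi_1.$$
The terms act on the orthogonal ranges of the projections $\Pi_1Q_j$, and each has norm at most $2w_jz_j=2/\sigma_J^2$. Therefore
$$B_i\psi=\Pi_0B_i\Pi_1\psi+o(1/\sigma_J).\tag{15}$$

*Step 4. Conclusion.* Expand $O^*\Phi(X)O=\Phi(O^*X_0O,O^*X_1O)$ using (13) and (14). The difference to be bounded equals
$$2\operatorname{Re}\sum_i\langle\Phi_i(X)\psi,B_i\psi\rangle+o(1/\sigma_J).$$
Fix $\epsilon>0$. Put $H=(|\nabla\Phi|+\epsilon)^{1/2}$ and $\phi=H(X)\psi$. By (14) and (15), the expression equals
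$$2\operatorname{Re}\sum_i\big\langle(\Phi_i/H^2)(X)\,\Pi_0\phi,\ B_i\Pi_1\phi\big\rangle+o(1/\sigma_J).$$
On $\mathbb T$ we have $\sum_ix_i\Phi_i^2/H^4\le1/4$. So (12) bounds the main term by
$$\frac2{\sigma_J}\|\Pi_0\phi\|\,\|\Pi_1\phi\|\le\frac{\|\phi\|^2}{\sigma_J}=\frac{\langle\psi,|\nabla\Phi|(X)\psi\rangle+\epsilon}{\sigma_J}.$$
Since $\epsilon$ is arbitrary, the lemma follows. □

*Proof of Proposition 5.1, second point.* We use an exponential potential, as in the multiplicative adversary method [17].

*Step 1. Choice of the potential.* We have
$$\int_0^1\frac{dy}{2\sqrt{y(1-y)}}=\frac\pi2>a.$$
So there are $\beta>0$ and a nondecreasing $C^1$ function $\vartheta$ on $[0,1]$ such that
$$\vartheta(0)=0,\qquad\vartheta(1-2\beta)>a,\qquad2\sqrt{y(1-y)}\,\vartheta'(y)<1.$$
Fix $\lambda>0$. Approximating $e^{\lambda\vartheta}$ in $C^1$, choose a polynomial $\varphi$ that satisfies on $[0,1]$
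$$\varphi(0)\le2,\qquad\varphi\ge\tfrac12e^{\lambda\vartheta},\qquad2\sqrt{y(1-y)}\,|\varphi'|\le\lambda\varphi.$$
Put $\Phi=\varphi(y)$ with $y=x_1(2-x_0-x_1)$. On $\mathbb T$ we have $x_1\le y\le1$.

On the edge $x_0+x_1=1$, the partial derivatives of $y$ are $-x_1$ and $x_0$. There $|\nabla\Phi|=2\sqrt{y(1-y)}\,|\varphi'(y)|\le\lambda\Phi$. By continuity, for every $\epsilon>0$ there is a constant $C$ such that on all of $\mathbb T$
$$|\nabla\Phi|\le\lambda\Phi+\epsilon+C(1-x_0-x_1).\tag{16}$$

*Step 2. Growth of the potential.* Operations that do not depend on the input commute with $X$. A name query commutes with $P_j$. It differs from the query that ignores $c_j$ only when the queried word equals $c_j$, so its commutator with $P_{0,j}$ has norm at most $4\cdot2^{-d/2}$. The name queries between two table queries therefore change the potential by $O(d2^{-d/2})=o(1/\sigma_N)$.

Let $U_t=\mathbb E_z[1_{z\text{ typical}}\langle\psi_t,\Phi(X)\psi_t\rangle]$. The initial state does not depend on the input, so it has $X=(1,0)$, and $U_0\le2+o(1)$. Lemmas 5.2 and 5.3 and inequality (16) give
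$$U_{t+1}\le(1+\lambda/\sigma_N)U_t+o(1/\sigma_N).$$
Hence $U_M\le2e^{\lambda a}+o(1)$. By Markov's inequality, the expected squared norm of $1_{X_1\ge1-2\beta}\psi_M$ is at most
$$4e^{-\lambda(\vartheta(1-2\beta)-a)}+o(1).$$
Since $\lambda$ is arbitrary, it tends to zero. If $x_0\le\beta$, then either $x_1\ge1-2\beta$ or $1-x_0-x_1>\beta$. So Lemma 5.2 gives
$$\mathbb E_z\|1_{X_0\le\beta}\,\psi_M\|^2\to0.\tag{17}$$

*Step 3. Success requires $X_0$ to be small.* Let $\psi^+$ be the part of $\psi_M$ in which the output contains all the names. For a fixed output, the corresponding component of $\psi^+$ vanishes unless $c_j$ is one of at most $N$ words. The Cauchy–Schwarz inequality gives $\|P_{0,j}\psi^+\|^2\le N2^{-d}$, and hence $\langle\psi^+,X_0\psi^+\rangle\le N2^{-d}$. The success probability given $z$ is therefore
$$\langle\psi^+,\psi_M\rangle\le\|1_{X_0\le\beta}\,\psi_M\|+\|1_{X_0>\beta}\,\psi^+\|\le\|1_{X_0\le\beta}\,\psi_M\|+\sqrt{N2^{-d}/\beta}.$$
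By (17) its expectation tends to zero. □

## 6. Discussion.

The lower bounds describe what can be guaranteed from the basin sizes alone. Particular landscapes can be much easier. For instance, when the basins are intervals of a line, bisection locates all their boundaries. Proposition 4.2 shows that any classical improvement on the sample sizes of [12] must rely on additional structure of this kind.

We have counted trials, and we make no claim on the number of gates or on memory. The constant $\pi/2$ refers to Definition 2.1. If only standard queries to $\Theta$ are allowed, so that an ascent and its reversal count as two, Proposition 5.1 places the constant between $\pi/2$ and $\pi$. The case $a=\pi/2$ is not covered, and we do not know whether a limit law analogous to $e^{-1/a}$ holds in a window around the threshold.

Finally, Lemma 5.2 uses the fact that $\sigma^2$ is spread over an unbounded number of scales. Among the laws $H^\gamma$ this happens only for $\gamma=1$. For the other laws, Section 4 gives the order of magnitude and leaves the optimal constant open.
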